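# File Migration Without a Clock: The Price Is log\*

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-local online algorithm computes each output from the last $T$ requests. For migrating a file of size $d$, horizon $T=O(d)$ is known to give a constant competitive ratio on two nodes. It does so on every network if the algorithm also has a clock. We ask which networks need the clock, and how much history it takes to replace it.

We answer this up to absolute constant factors for every network topology. Let $G$ be a connected graph whose largest clique minor has $h\ge2$ nodes. In the worst case over edge lengths, the optimal ratio of deterministic algorithms without a clock is
$$\Theta\bigl(1+d\cdot\min\{1,(\log^* h)/T\}\bigr).$$
Thus horizon $O(d)$ gives a constant ratio on planar networks, while for large files, general $n$-node networks require horizon $\Theta(d\log^* n)$. The hard networks can be taken to be Euclidean point sets.

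We also determine the value of randomness against an oblivious adversary. Private coins improve the ratio by a factor of at most 3. With $b$ shared random bits, the tight bound is the one above with $\log^*h$ replaced by $\max\{1,\log^*h-\log^*b\}$.

## 1 Introduction

Pacut, Parham, Rybicki, Schmid, Suomela, and Tereshchenko [13] introduced *time-local* online algorithms, which see only a window of recent inputs. They distinguish *clocked* algorithms, which know the index of the current request, from *regular* ones, which do not. Regular algorithms are especially attractive for fault tolerance: a restarted machine agrees with the others once its window has refilled, with no counter to recover.

Their main case study is file migration. On two nodes, they give a regular algorithm with ratio 6 and horizon $6d$, and argue heuristically that the problem involves no symmetry breaking. On general networks, they implement Move-To-Min [2] with horizon $2d$, using the clock to delimit phases. This leads to our question:

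> *On which networks can the requests themselves tell an algorithm when to move, and how far back must it look?*

Large networks present an obstacle that two nodes do not. The requests may drift slowly through a network in which even the shortest move is expensive. A good algorithm must then move occasionally, but not at every step. Choosing those occasions from a sliding window is a symmetry-breaking task. We show that it has the same $\log^*$ complexity as distributed coloring.

### 1.1 Model: File Migration with a Bounded Horizon

**File Migration.** A *network* is a metric space $(V,\rho)$ with at least two nodes, finite unless stated otherwise. A file of integer size $d\ge1$ starts at $y_0\in V$. Serving requests $x_1,\dots,x_N\in V$ from locations $y_1,\dots,y_N\in V$ costs
$$\sum_{t=1}^N\bigl(\rho(x_t,y_t)+d\,\rho(y_{t-1},y_t)\bigr).$$
The minimum possible cost is $\mathrm{OPT}$. An algorithm is *$c$-competitive* if its expected cost on every fixed input is at most $c\cdot\mathrm{OPT}+\alpha$, where $\alpha$ is independent of the input. It is *strictly* $c$-competitive if $\alpha=0$.

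**Time-Local Algorithms.** A deterministic *clocked* algorithm with horizon $T\ge1$ outputs $y_t=A_t(x_{t-T},\dots,x_{t-1})$, with placeholders for requests before time 1. It is *regular* if $A_t$ does not depend on $t$. Algorithms know the network and $d$. Our algorithms read placeholders as requests to $y_0$, so in their analysis we set $x_t=y_0$ for $t\le0$.

**Randomness.** A regular algorithm with *private coins* samples each output independently, from a distribution determined by the window. An algorithm with *$b$ shared bits* draws one of at most $2^b$ regular algorithms at the start and uses it throughout. The drawn algorithm may use private coins. These are the behavioral and general strategies of [13]. Our upper bounds use only unbiased shared bits.

**Notation.** Logarithms are binary, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most 1. We write
$$\mu(n,b)=\max\{1,\ \log^*n-\log^*b\}.$$
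The *Hadwiger number* $h(G)$ is the largest $h$ such that $K_h$ is a minor of $G$. All constants in asymptotic notation are absolute.

### 1.2 Contributions

**A Tight Trade-Off for Every Topology.** Assigning positive lengths to the edges of a connected graph $G$ gives a network under shortest-path distances. Let $c(G,d,T,b)$ be the supremum, over these assignments, of the optimal competitive ratio of regular algorithms with horizon $T$ and $b$ shared bits.

**Theorem 1.1.** *For every connected graph $G$ with at least two nodes and all integers $d,T\ge1$ and $b\ge0$,*
$$c(G,d,T,b)=\Theta\left(1+d\cdot\min\left\{1,\frac{\mu(h(G),b)}{T}\right\}\right).$$
*The same formula, with $\kappa$ in place of $h(G)$, gives the worst case over finite subsets of Euclidean space $\mathbb R^\kappa$. For $b=0$, the upper bounds are attained deterministically.*

Taking $G=K_n$ covers all $n$-node networks. Table 1 compares the models in this case.

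| Algorithm | Optimal ratio, worst $n$-node network |
|---|---|
| Clocked, deterministic | $\Theta(1+d/T)$ |
| Regular, deterministic or with private coins | $\Theta(1+d\min\{1,(\log^*n)/T\})$ |
| Regular, $b$ shared bits | $\Theta(1+d\min\{1,\mu(n,b)/T\})$ |
| Regular, unlimited shared bits | $\Theta(1+d/T)$ |

*Table 1: The lower bounds in the first and last rows are from [13, Theorem 8.1]. The first upper bound is a variant of Move-To-Min (Corollary 4.3).*

**A Network Where No Horizon Replaces the Clock.** There is a countable subset of Hilbert space on which every deterministic regular algorithm has ratio at least $d/12$, whatever its finite horizon (Corollary 3.4). A clock gives ratio $O(1)$ there with horizon $2d$.

**The Power of Shared Randomness.** With unlimited shared bits, a regular algorithm with horizon $4d-1$ is 3-competitive on every finite network (Theorem 2.2). Together with Theorem 1.1, this gives an unbounded separation between private and shared randomness at equal horizon.

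### 1.3 Prior Work

**Online Algorithms.** For unrestricted online file migration, Move-To-Min is 7-competitive [2], and Bienkowski, Byrka, and Mucha [3] obtain ratio 4. Westbrook's randomized algorithms [15] have ratios 3 and, for large files, about $2.618$. We do not improve these constants.

The closest work is [13]. Its upper bound $O(1+d/T)$ for regular algorithms is restricted to two nodes, and its lower bound $2d/T$ does not depend on the network. We know of no earlier bounds that capture the cost of removing the clock on general networks. Colussi [7] bounds the history of online algorithms by restarting them. These algorithms retain their state, and the history bound depends on the diameter of the space.

**Symmetry Breaking.** The function $\log^*$ enters through the coloring algorithm of Cole and Vishkin [6] and the lower-bound method of Linial [11]. Lemma 3.2 is a standard argument, which Alon and Feldheim [1] apply to sliding-window processes together with a theorem of Chvátal. Our task is to build a geometry in which its conclusion forces a high cost. The digraph we use is in the spirit of Kříž's Hamming-ball construction [10].

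**Strings and Covers.** Lemma 4.4 adapts locally consistent parsing [14, 4], and its randomized step follows restricted recompression [9]. Theorem 2.2 uses min-wise sampling [5]. For minor-free graphs, we use Filtser's sparse partition covers [8].

## 2 Randomized Regular Algorithms

In this section, we treat the two extreme kinds of randomness. We first show that private coins can be removed.

**Lemma 2.1.** *On a finite network, every regular algorithm with private coins can be replaced by a deterministic regular algorithm with the same horizon, whose cost on every input is at most three times the original expected cost.*

*Proof.* Let $Y_w$ be the random output on window $w$. Output instead a node $a_w$ minimizing $\mathbb E\rho(a_w,Y_w)$, and call the minimum $e_w$. Every random node $Z$ independent of $Y_w$ satisfies $\mathbb E\rho(Y_w,Z)\ge e_w$. Hence, for any fixed node $x$,
$$\rho(a_w,x)\le e_w+\mathbb E\rho(Y_w,x)\le2\,\mathbb E\rho(Y_w,x).$$
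This handles service costs and the initial move. The outputs $Y,Y'$ on consecutive windows $w,w'$ are independent, so
$$\rho(a_w,a_{w'})\le e_w+\mathbb E\rho(Y,Y')+e_{w'}\le3\,\mathbb E\rho(Y,Y').\qquad\blacksquare$$

Shared randomness, in contrast, lets an algorithm keep the same sample for a long time.

**Theorem 2.2.** *For every finite network and $1\le T\le4d-1$, some distribution over deterministic regular algorithms with horizon $T$ is strictly $\bigl(2+\frac{4d}{T+1}\bigr)$-competitive.*

*Proof.* Draw a uniformly random order on the *tokens* $V\times\{1,\dots,T\}$. A window in which $v$ occurs $j$ times owns the tokens $(v,1),\dots,(v,j)$. Output the node of the smallest token owned by the current window. Every window owns $T$ tokens, so $y_t$ is distributed as a uniformly chosen entry of the window. The expected service cost is therefore
$$Q=\frac1T\sum_{s<t\le N,\ t-s\le T}\rho(x_s,x_t).$$

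When the window slides, its token set is unchanged or exchanges one token. In the latter case, the output can change only if the departing or arriving token is smallest among the $T+1$ tokens involved. Each event has probability $1/(T+1)$. Conditioned on it, the smallest of the other $T$ tokens is uniform. Thus
$$\mathbb E\rho(y_t,y_{t+1})\le\frac1{T(T+1)}\sum_{j=1}^T\bigl(\rho(x_{t-T},x_{t-T+j})+\rho(x_{t-j},x_t)\bigr).$$
Since $y_1=y_0$, the expected total distance moved is at most $2Q/(T+1)$.

Let an optimal solution have service cost $S$ and move a total distance $M$. Bound each $\rho(x_s,x_t)$ by the path through the optimal locations at times $s,\dots,t$. Each service distance is used by at most $2T$ pairs, and each move by at most $T(T+1)/2$ pairs. Hence
$$Q\le2S+\tfrac{T+1}{2}M\le2\,\mathrm{OPT}.$$
The total expected cost is at most $(1+\frac{2d}{T+1})Q$, as required. ∎

For $T=1$, this is the deterministic rule $y_t=x_{t-1}$, with ratio $2+2d$.

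If the file may occupy any point of a convex subset of a normed space, we can instead output $\mathbb Ey_t$, the mean of the window. By Jensen's inequality, this deterministic rule obeys the same bound. The lower bound below is therefore caused by the absence of intermediate locations.

## 3 Lower Bounds

We now construct networks on which regular algorithms must break symmetry.

**Theorem 3.1.** *For all integers $m\ge1$ and $b\ge0$, there is a finite Euclidean network $M_{m,b}$, with distinct nodes at distance at least 1 and*
$$\log^*|M_{m,b}|\le\log^*b+2m+O(1),$$
*such that the following holds for all $d,T$. Every distribution over at most $2^b$ deterministic regular algorithms with horizon $T$ has competitive ratio at least*
$$\frac{d}{12\lceil T/m\rceil}.$$
*This remains true on any metric space containing $M_{m,b}$ in which distinct points are at distance at least 1.*

The proof needs two lemmas. All walks below are directed. A proper coloring of a digraph gives different colors to the ends of every arc. Write $\operatorname{tow}_0(x)=x$ and $\operatorname{tow}_{i+1}(x)=2^{\operatorname{tow}_i(x)}$.

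### 3.1 Monochromatic Walks

**Lemma 3.2.** *Suppose a finite digraph has no proper coloring with $\operatorname{tow}_m(kQ)$ colors. Then every $Q$-coloring of its $m$-arc walks admits a walk $v_1,\dots,v_{m+k}$ whose $k$ subwalks with $m$ arcs have the same color.*

*Proof.* Suppose not. Call a labeling of the $i$-arc walks *proper* if the prefix and suffix of every $(i+1)$-arc walk receive different labels.

Label an $m$-arc walk $w$ by its color and by the largest $j$ such that $w$ begins a walk with $j$ consecutive $m$-arc subwalks of that color. By assumption, $j<k$. If a prefix and suffix have the same color, the prefix has a larger $j$. So this labeling is proper and uses at most $kQ$ labels.

Given a proper labeling $f$ of the $i$-arc walks, label each $(i-1)$-arc walk $u$ by the set $\{f(w):w\text{ has prefix }u\}$. If $w$ has prefix $u$ and suffix $u'$, then $f(w)$ belongs to the label of $u$. By properness, it does not belong to the label of $u'$. The new labeling is therefore proper. After $m$ such steps, we have a proper vertex coloring with at most $\operatorname{tow}_m(kQ)$ colors, a contradiction. ∎

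### 3.2 A Network with Slowly Drifting Walks

Set $k=10m^2$ and $q=\operatorname{tow}_m\bigl(k\cdot2^{2^b}\bigr)$.

**Lemma 3.3.** *There is a Euclidean network of the size stated in Theorem 3.1, and a digraph on its nodes, such that:*

1. *distinct nodes are at distance at least 1;*
2. *every walk with at most $2m$ arcs has diameter at most 2;*
3. *the ends of every walk with exactly $k$ arcs are at distance at least $m$;*
4. *the digraph has no proper $q$-coloring.*

*Proof.* Let $D=\lceil32k^4\ln q\rceil$ and $V=(\mathbb Z_{2k})^D$. Draw an arc $u\to v$ if $v$ differs from $u+\mathbf 1$ in at most $D/(4k^2)$ coordinates, where $\mathbf 1=(1,\dots,1)$. With $\omega=e^{i\pi/k}$, define
$$\varphi(u)=\frac m{\sqrt D}(\omega^{u_1},\dots,\omega^{u_D})\in\mathbb C^D.$$
Place $u$ at the point $(\varphi(u),e_u/\sqrt2)$, where the vectors $e_u$ are orthonormal. For $u\ne v$,
$$\rho(u,v)^2=1+\|\varphi(u)-\varphi(v)\|^2,$$
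which gives property 1.

We have $\|\varphi(u)\|=m$ and $\varphi(u+\mathbf1)=\omega\varphi(u)$. Changing one coordinate of $u$ changes one coordinate of $\varphi(u)$, by at most $2m/\sqrt D$. Hence every arc $u\to v$ satisfies
$$\|\varphi(v)-\omega\varphi(u)\|\le m/k. \tag{1}$$
It follows that $\|\varphi(v)-\varphi(u)\|\le(1+\pi)m/k\le1/(2m)$, which gives property 2.

If a $k$-arc walk leads from $u$ to $v$, then (1) and $\omega^k=-1$ give $\|\varphi(v)+\varphi(u)\|\le m$. Thus $\|\varphi(v)-\varphi(u)\|\ge m$, which gives property 3.

For property 4, take any $q$-coloring and a color class $S$ of density at least $1/q$. Let $f(v)$ be the Hamming distance from $v$ to $S$. Changing one coordinate changes $f$ by at most 1. For uniform $v$, the bounded differences inequality [12] therefore bounds each of
$$\Pr[f\ge\mathbb Ef+a],\qquad\Pr[f\le\mathbb Ef-a]$$
by $e^{-2a^2/D}$, for $a\ge0$. Put $\theta=\sqrt{(D\ln q)/2}$. Since $f$ vanishes on $S$, we get $\mathbb Ef\le\theta$. Since $S+\mathbf1$ also has density at least $1/q$, it contains a point with
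$$f\le\mathbb Ef+\theta\le2\theta\le D/(4k^2).$$
So $S$ contains both ends of an arc.

Finally, $\log|V|=D\log(2k)\le q^{O(1)}$. Therefore
$$\log^*|V|\le m+\log^*\bigl(k\cdot2^{2^b}\bigr)+O(1)\le\log^*b+2m+O(1).\qquad\blacksquare$$

### 3.3 The Adversary

**Proof of Theorem 3.1.** Let $M_{m,b}$ be the network of Lemma 3.3. Consider a $c$-competitive distribution supported on $A_1,\dots,A_K$, where $K\le2^b$. Expectations below are over the index of the drawn algorithm.

Put $B=\lceil T/m\rceil$, and let $v^B$ denote $B$ requests to $v$. Let $F_i(v_1,\dots,v_m)$ be the output of $A_i$ following $v_1^B\cdots v_m^B$. This is independent of earlier requests and of time, since $mB\ge T$ and $A_i$ is regular. Moreover,
$$F_i(v,\dots,v)=v. \tag{2}$$
Otherwise, repeated requests to $v$ would cause unbounded expected cost while $\mathrm{OPT}$ stays bounded.

*A movement budget.* Let $u_1,\dots,u_{2m}$ be any nodes at pairwise distance at most 2. Repeat the input $u_1^B\cdots u_{2m}^B$ many times. Staying at $u_1$ costs at most $4mB$ per period. In each period, $A_i$ visits the locations $F_i(u_j,\dots,u_{j+m-1})$ for $j=1,\dots,m+1$, in order. Letting the number of periods grow gives
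$$\mathbb E\sum_{j=1}^m\rho\bigl(F_i(u_j,\dots,u_{j+m-1}),F_i(u_{j+1},\dots,u_{j+m})\bigr)\le\Lambda,\qquad\Lambda:=\frac{4mBc}d. \tag{3}$$

In particular, let $w$ be a walk with $m$ nodes that ends at $v$. By property 2, we may apply (3) to $w$ followed by $m$ copies of $v$. With (2) and the triangle inequality, this yields
$$\mathbb E\rho(F_i(w),v)\le\Lambda. \tag{4}$$

*Always moving or never moving.* Color each walk $(v_1,\dots,v_{m+1})$ by the set
$$\{i:F_i(v_1,\dots,v_m)\ne F_i(v_2,\dots,v_{m+1})\}.$$
There are at most $2^{2^b}$ colors. Property 4 and Lemma 3.2 give a walk $v_1,\dots,v_{m+k}$ whose $m$-arc subwalks all have one color $J$. Let $p=\Pr[i\in J]$.

Apply (3) to $v_1,\dots,v_{2m}$. For $i\in J$, all $m$ terms are at least 1. Hence $pm\le\Lambda$.

For $i\notin J$, we have $F_i(v_1,\dots,v_m)=F_i(v_{k+1},\dots,v_{k+m})$. By property 3, the distances from this location to $v_m$ and $v_{m+k}$ sum to at least $m$. Two applications of (4) give $(1-p)m\le2\Lambda$.

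Adding the two bounds gives $m\le3\Lambda=12mBc/d$, so $c\ge d/(12B)$. ∎

The proof compares the algorithm only with offline solutions that stay at a single node.

**Corollary 3.4.** *There is a countable subset of Hilbert space on which, for all $d$ and $T$, every finitely supported distribution over deterministic regular algorithms with horizon $T$ has ratio at least $d/12$.*

*Proof.* Place the networks $M_{m,m}$, $m\ge1$, in mutually orthogonal subspaces. Their points have norm at least 1, so distinct points of the union are at distance at least 1. For a distribution over at most $2^b$ algorithms, apply Theorem 3.1 with $m\ge\max\{T,b\}$. ∎

## 4 A Regular Algorithm for General Networks

In this section, we give a matching algorithm. A network is *$(\chi,\beta)$-coverable* if, for every $r>0$, it has partitions $P(r,1),\dots,P(r,\chi)$ such that:

- every cluster has diameter at most $\beta r$;
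- every set of diameter at most $r$ lies within one cluster of some partition.

We assume $\chi\ge2$ and $\beta\ge1$.

**Theorem 4.1.** *For all $d,T\ge1$ and $b\ge0$, every $(\chi,\beta)$-coverable network has a regular algorithm with horizon $T$, at most $b$ shared bits, and no private coins, whose strict competitive ratio is*
$$O\bigl(\beta\,(1+d\min\{1,\mu(\chi,b)/T\})\bigr).$$

The algorithm has three layers. It smooths the requests by taking medians, names a partition that holds the recent medians in one cluster, and makes this name change rarely. Only the last layer breaks symmetry, and it works over $\chi$ names regardless of the number of nodes.

### 4.1 Following the Medians

Fix an integer $1\le L\le d$. Among $x_{t-L+1},\dots,x_t$, let $z_t$ be a request minimizing the sum of distances to these $L$ requests. Break ties in favor of the latest. Put
$$\Delta_t=\operatorname{diam}\{z_s:t-54L\le s\le t\}.$$
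A possibly random sequence of nodes $(p_t)$ is *$\gamma$-steady*, where $\gamma\ge1$, if for all $t\le N$,
$$\mathbb E\rho(p_t,z_t)\le\gamma\Delta_t\qquad\text{and}\qquad\mathbb E\sum_{s=t-L+1}^t\rho(p_{s-1},p_s)\le\gamma\Delta_t.$$

**Lemma 4.2.** *In any metric space, if $(p_t)$ is $\gamma$-steady, then the outputs $y_t=p_{t-1}$ have expected cost $O(\gamma d/L)\cdot\mathrm{OPT}$.*

*Proof.* Let $(o_t)$ be any offline solution, with $o_t=y_0$ for $t\le0$, and let $C$ be its cost. Define
$$w_t=\rho(o_t,x_t)+L\rho(o_{t-1},o_t),\qquad e_t=\frac1L\sum_{s=t-L+1}^t w_s,\qquad E_t=\frac1L\sum_{s=t-55L+1}^t w_s.$$
Since $L\le d$, we have $\sum_{t\le N}w_t\le C$. Counting the occurrences of each $w_s$ gives
$$\sum_{t\le N}e_t\le C,\qquad\sum_{t\le N}E_t\le55C,\qquad\sum_{j\ge0}E_{N-jL}\le\frac{55C}L. \tag{5}$$

The average distance from $o_t$ to the requests $x_{t-L+1},\dots,x_t$ is at most $e_t$. So one of them is within $e_t$ of $o_t$, and its average distance to these requests is at most $2e_t$. The latter bound then also holds for $z_t$. Averaging the triangle inequality gives $\rho(z_t,o_t)\le3e_t$.

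For $s,s'\in[t-54L,t]$, each of $e_s$, $e_{s'}$, and $\rho(o_s,o_{s'})$ is at most $E_t$. Consequently, $\Delta_t\le7E_t$.

The expected cost of serving $x_t$ is at most $\gamma\Delta_{t-1}+3e_{t-1}+w_t$. By (5), these costs sum to at most $(385\gamma+4)C$.

There is no initial move, since $\Delta_0=0$ forces $p_0=y_0$. Summing the second steadiness condition over $t=N,N-L,\dots$ bounds the expected migration cost by $385\gamma(d/L)C$. ∎

**Corollary 4.3.** *Every metric space has a deterministic clocked algorithm with horizon $T$ and ratio $O(1+d/T)$.*

*Proof.* Take $L=\min\{d,\lceil T/2\rceil\}$ and $p_t=z_{L\lfloor t/L\rfloor}$. This sequence is 1-steady and uses the last $2L-1\le T$ requests. ∎

### 4.2 Stabilizing a String

A *run* of a string $g$ is a maximal interval on which it is constant. A *change* is a position $t$ with $g_t\ne g_{t-1}$.

**Lemma 4.4.** *Let $L$ be a power of two. There is a shift-invariant rule, using at most $b$ shared bits, that transforms each $g\in\{1,\dots,\chi\}^{\mathbb Z}$ into a string $\hat g$ such that:*

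- *(a) $\hat g_t$ depends only on the shared bits and the last $O(L\mu(\chi,b))$ letters up to $g_t$;*
- *(b) $\hat g_t\in\{g_s:t-26L\le s\le t\}$ for every outcome of the bits;*
- *(c) every interval of $L$ positions contains at most 8 changes of $\hat g$ in expectation.*

The distinction between (a) and (b) matters. The rule may consult the distant past to break symmetry, but the letter it outputs is always recent.

*Proof.* We process the string at scales $\lambda=1,2,4,\dots,L/2$. At scale $\lambda$, a run is *short* if its length is less than $2\lambda$.

Consecutive short runs form directed paths, properly colored by their letters. One Cole–Vishkin round [6] reduces $q$ colors to $2\lceil\log q\rceil$, with each run reading only its own color and its predecessor's. Thus, for any $\chi'\ge6$, we obtain a proper $\chi'$-coloring in
$$R=O(\max\{1,\log^*\chi-\log^*\chi'\})$$
rounds. Computing the color of a short run requires looking back $O(\lambda R)$ positions.

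In each step below, we *drop* some short runs and overwrite each with the letter of the nearest preceding run that was not dropped. This creates no new changes. We then delay the string so that no future letters are needed. Each step is applied to the result of the previous one.

*The deterministic step.* Compute a 6-coloring. Keep a short run only if both neighboring runs are short and have smaller colors. Drop all other short runs.

Suppose all runs had length at least $\lambda$. Every kept short run absorbs its successor, so all resulting runs have length at least $2\lambda$.

A sequence of consecutive dropped runs has no interior local maximum of color. Its colors therefore strictly decrease and then strictly increase, so it has at most 11 runs. Hence a letter is copied at most $22\lambda$ positions forward. Deciding whether the run at a given position is dropped needs at most $4\lambda$ future letters, so we delay by $4\lambda$. In total, this step moves letters forward by at most $26\lambda$ and looks back $O(\lambda\log^*\chi)$ positions.

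Write $\ell=\log^*\chi$ and $\mu=\mu(\chi,b)$. Performing one deterministic step at every scale gives (b) and (c), with lookback $O(L\ell)$. This proves the lemma if $\mu\ge\ell/2$, or if $\ell$ is at most a suitable absolute constant.

In the remaining case, $\ell$ is large and $\log^*b>\ell/2$. In particular, we may assume $\sqrt b\ge\max\{6,5\lceil\log\ell\rceil\}$.

*The randomized step.* Compute a coloring with $\lfloor\sqrt b\rfloor$ colors, which takes $O(\mu)$ rounds. Assign a fresh shared bit to each color. Drop a short run if its bit is 1 and its predecessor is short and has bit 0.

No two consecutive runs are dropped, and a delay of $2\lambda$ suffices. This step moves letters forward by at most $4\lambda$ and looks back $O(\lambda\mu)$ positions.

Condition on the current string, and consider an interval of $L$ positions with $\nu$ changes. Among the runs between these changes, at most $L/(2\lambda)$ are not short. So all but at most $2+L/\lambda\le2L/\lambda$ of the changes separate two short runs. Such runs have different colors, and the change between them disappears with probability at least $1/4$. The expected number of remaining changes is at most
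$$\tfrac34\nu+\frac L{2\lambda}.$$
Delays do not affect bounds that hold for all intervals. Since $(3/4)^5<1/4$, five randomized steps turn a bound $\nu$ on the expected number of changes in every such interval into the bound $\nu/4+2L/\lambda$.

*Combining the steps.* Let $\lambda_0=\max\{1,L/2^{\lceil\log\ell\rceil}\}$. Perform one deterministic step at each scale below $\lambda_0$, and five randomized steps at each remaining scale.

The deterministic steps look back $O(L)$ positions in total, and the randomized steps $O(L\mu)$. This proves (a). Each scale moves letters forward by at most $26\lambda$, which proves (b).

Before scale $\lambda_0$, every interval of $L$ positions has at most $L/\lambda_0$ changes. If the bound before a randomized scale $\lambda$ is $8L/\lambda$, the bound after it is $4L/\lambda=8L/(2\lambda)$. Induction proves (c).

Finally, there are at most $\lceil\log\ell\rceil$ randomized scales, so we use at most $5\lceil\log\ell\rceil\sqrt b\le b$ bits. ∎

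### 4.3 The Algorithm and Its Analysis

Let $L\le d$ be a power of two. Fix a representative node in every cluster, and let each $P(0,j)$ be the partition into singletons.

**Rule 1.** For each time $s$, let $Z_s=\{z_{s-27L},\dots,z_s\}$. Let $r_s$ be its diameter rounded up to a number $2^i$ with $i\in\mathbb Z$, or 0 if the diameter is 0. Let $g_s$ be the least index such that a cluster $C_s$ of $P(r_s,g_s)$ contains $Z_s$.

**Rule 2.** Compute $\hat g$ from $g$ by Lemma 4.4.

**Rule 3.** Let
$$R_t=\max\{r_s:t-26L\le s\le t,\ g_s=\hat g_t\}.$$
Let $p_t$ be the representative of $C_s$ for the latest $s$ attaining this maximum. Output $y_{t+1}=p_t$.

The maximum is over a nonempty set by Lemma 4.4(b). The rules are shift-invariant, so the algorithm is regular. Its horizon is at most $C_0L\mu(\chi,b)$ for an absolute constant $C_0\ge1$.

Even while $\hat g$ is constant, the algorithm can move through many distance scales. The maximum in Rule 3 makes the cost of these moves a geometric series.

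**Lemma 4.5.** *The sequence $(p_t)$ is $144\beta$-steady.*

*Proof.* Fix $t$, and consider the times $\tau\in[t-L,t]$. At these times, Rule 3 considers only indices $s\in[t-27L,t]$. For each such $s$, the set $Z_s$ contains $z^*=z_{t-27L}$ and has diameter at most $\Delta_t$.

Thus $p_\tau$ is the representative of the cluster of $P(R_\tau,\hat g_\tau)$ that contains $z^*$. In particular, $p_\tau$ is determined by the pair $(R_\tau,\hat g_\tau)$, and
$$\rho(p_\tau,z^*)\le\beta R_\tau,\qquad R_\tau\le2\Delta_t. \tag{6}$$
This gives $\rho(p_t,z_t)\le(2\beta+1)\Delta_t$, the first steadiness condition.

Next, take a maximal subinterval of $[t-L,t]$ on which $\hat g$ has a constant value $j$. Split the maximum defining $R_\tau$ into the indices $s\le t-L$ and the indices $s>t-L$, with an empty maximum read as 0. As $\tau$ grows, the first set of indices shrinks and the second grows. So $R_\tau$ is the maximum of a nonincreasing and a nondecreasing function. It is therefore first nonincreasing and then nondecreasing.

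Divide the subinterval into maximal *pieces* on which $R_\tau$ is constant. Each value occurs on at most two pieces. The nonzero values are powers of two bounded by $2\Delta_t$, so the values of all these pieces sum to at most $8\Delta_t$.

The file does not move within a piece. Bound each move between consecutive pieces by a path through $z^*$, including moves at which $\hat g$ changes. By (6), a piece of value $R$ contributes at most $2\beta R$. Each subinterval therefore contributes at most $16\beta\Delta_t$. By Lemma 4.4(c), there are at most 9 subintervals in expectation. This proves the second condition. ∎

**Proof of Theorem 4.1.** Write $\mu=\mu(\chi,b)$. If $T\ge C_0\mu$, let $L$ be the largest power of two not exceeding $\min\{d,T/(C_0\mu)\}$. The algorithm then has horizon at most $T$. By Lemmas 4.2 and 4.5, its ratio is
$$O(\beta d/L)=O(\beta(1+d\mu/T)).$$
If $T<C_0\mu$, use $y_t=x_{t-1}$. Its ratio is at most $2+2d$ by Theorem 2.2, which suffices because $\min\{1,\mu/T\}\ge1/C_0$. ∎

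## 5 From Networks to Topologies

We now combine the bounds, using the following result.

**Theorem 5.1** (Filtser [8, Theorem 1]). *Let $\varepsilon\in(0,1/2)$ and $\Delta>0$. Every edge-weighted $K_r$-minor-free graph has $O(1/\varepsilon)^r$ partitions into clusters of diameter at most $\Delta$ such that every ball of radius $\Delta/(4+\varepsilon)$ lies within a cluster of one of them.*

**Proof of Theorem 1.1.** Write $h=h(G)$.

*Upper bounds.* The graph $G$ is $K_{h+1}$-minor-free. By Theorem 5.1 with $\varepsilon=1/4$, it is $(2^{O(h)},5)$-coverable for every choice of lengths. Since $\mu(2^{O(h)},b)=O(\mu(h,b))$, Theorem 4.1 gives the claimed bound.

For a finite $V\subset\mathbb R^\kappa$ and $r>0$, choose a maximal set of centers in $V$ at pairwise distances greater than $r$. Every subset of diameter at most $r$ lies within $2r$ of some center. By comparing volumes, each center has fewer than $9^\kappa$ others within distance $4r$. Greedy coloring therefore splits the radius-$2r$ balls around the centers into $9^\kappa$ families of disjoint balls. Completing each family with singletons shows that $V$ is $(9^\kappa,4)$-coverable, and Theorem 4.1 applies again.

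*Lower bounds.* Applying Lemma 2.1 to each algorithm in the support removes private coins at the cost of a factor of 3. So we may assume that the algorithm is a distribution over at most $2^b$ deterministic regular algorithms.

On every network, its ratio is at least $\max\{1,2d/T\}$. Indeed, as in (2), each algorithm in the support of a competitive distribution outputs $v$ on the window $v^T$. On repetitions of $u^Tv^T$, it pays at least $2d\rho(u,v)$ per period, while staying at $u$ costs $T\rho(u,v)$. This proves the lower bound when $\mu(h,b)$ is at most a suitable absolute constant.

Otherwise, the size bound in Theorem 3.1 lets us choose $m=\Omega(\mu(h,b))$ with $|M_{m,b}|\le h$. On $M=M_{m,b}$, the ratio is at least
$$\frac d{12\lceil T/m\rceil}\ge\frac d{24}\min\{1,m/T\}. \tag{7}$$
With $\kappa$ in place of $h$, this settles the Euclidean case, since at most $\kappa$ Euclidean points embed isometrically in $\mathbb R^\kappa$.

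It remains to transfer (7) to $G$. As $G$ is connected and has a $K_{|M|}$ minor, its nodes can be partitioned into connected, pairwise adjacent sets $V_u$, $u\in M$. Give edges inside these sets length $1/|V(G)|$. Give edges between $V_u$ and $V_v$ length $\rho(u,v)$. Let $\psi$ map $V_u$ to $u$, and choose a node $\iota(u)\in V_u$. Since distinct points of $M$ are at distance at least 1,
$$\rho(\psi(a),\psi(a'))\le\rho_G(a,a'),\qquad\rho_G(\iota(u),\iota(v))\le2\rho(u,v).$$

Given a $c$-competitive algorithm on $G$, translate requests by $\iota$ and outputs by $\psi$. The resulting algorithm on $M$ has the same horizon and shared bits. By the two inequalities, it is $2c$-competitive. Hence (7) gives the required lower bound on $c$. ∎

## 6 Conclusions

File migration on general networks contains a symmetry-breaking problem. For a fixed topology and worst-case lengths, its difficulty is determined, up to constant factors, by the iterated logarithm of the Hadwiger number. A clock removes this difficulty, shared bits reduce it gradually, and private coins change only the constant.

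Two questions remain. The constant in Theorem 4.1 is large, and we do not know how closely deterministic regular algorithms with horizon $O(d\log^*n)$ can approach the best unrestricted online ratio. Also, Theorem 1.1 takes the worst case over edge lengths. Convex sets are easy in every dimension, so a characterization of individual metric spaces would need more than covers.

## References

1. N. Alon and O. N. Feldheim. A note on general sliding window processes. arXiv:1402.1975, 2014.
2. B. Awerbuch, Y. Bartal, and A. Fiat. Competitive distributed file allocation. *Information and Computation*, 2003.
3. M. Bienkowski, J. Byrka, and M. Mucha. Dynamic beats fixed: On phase-based algorithms for file migration. *ACM Transactions on Algorithms*, 2019.
4. O. Birenzwige, S. Golan, and E. Porat. Locally consistent parsing for text indexing in small space. *SODA*, 2020.
5. A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
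6. R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 1986.
7. L. Colussi. Work function algorithm can forget history without losing competitiveness. arXiv:1203.4920, 2012.
8. A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060, 2024.
9. T. Kociumaka, J. Radoszewski, W. Rytter, and T. Waleń. Internal pattern matching queries in a text and applications. *SIAM Journal on Computing*, 2024.
10. I. Kříž. Large independent sets in shift-invariant graphs. *Graphs and Combinatorics*, 1987.
11. N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 1992.
12. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
13. M. Pacut, M. Parham, J. Rybicki, S. Schmid, J. Suomela, and A. Tereshchenko. Temporal locality in online algorithms. arXiv:2102.09413, 2021.
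14. S. C. Sahinalp and U. Vishkin. Symmetry breaking for suffix tree construction. *STOC*, 1994.
15. J. Westbrook. Randomized algorithms for multiprocessor page migration. *SIAM Journal on Computing*, 1994.
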